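# THE ORDER OF CONVERGENCE OF NEWTON'S METHOD FOR GENERAL CONVEX COMPOSITE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

The generalized Newton method for minimizing $f(x)+h(c(x))$ is studied when $f$ and $c$ have locally Lipschitz second derivatives and $h$ is an arbitrary closed proper convex function on $\mathbb R^m$. Second order sufficiency and dual growth of order $1+1/\alpha$, $0<\alpha\le1$, are shown to give local convergence with order $1+\alpha$. Now let $c$ be replaced by $c+u$, and let $1<p\le2$. The shifts $u$ for which the method fails to have R-order $p$ at some solution satisfying second order sufficiency form a set of Hausdorff dimension at most $m-2+p$ if $m\ge2$, and at most $p(p-1)/2$ if $m=1$. For each $m$ a single example attains the bound for every $p$. Finally, when $h$ is Lipschitz, the Lagrangian is uniformly strongly convex and smooth, and $u$ is drawn uniformly from a ball, an explicit region of quadratic convergence is obtained with prescribed probability. It does not depend on any piecewise structure of $h$.

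*Key words:* Composite Functions, Generalized Newton Method, Order of Convergence, Dual Growth, Hausdorff Dimension, Smoothed Analysis.

*AMS Subject Classification:* 90C30, 49M15, 28A78.

## 1. Introduction

The subject of this paper is the speed of Newton's method near a minimizer of

$$F(x)=f(x)+h(c(x)).\tag{1.1}$$

Throughout, $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz second derivatives, and $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. Nonlinear and conic programs are therefore included. Write $g=\nabla f$, $A=[\nabla c_1\cdots\nabla c_m]$, $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$ and $W=\nabla^2_{xx}\mathcal L$. A step from $x$ is found by minimizing

$$\Psi(\delta)=f(x)+\delta^Tg(x)+\tfrac12\delta^TB\delta+h\big(c(x)+A(x)^T\delta\big).\tag{1.2}$$

In the *generalized Newton method* $B=W(x,\lambda)$, where $\lambda$ is a multiplier of the previous subproblem.

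Womersley [16, Theorem 5.1] proved local quadratic convergence for polyhedral $h$ under nondegeneracy, strict complementarity and second order sufficiency. For nonlinear programs, Bonnans [1] replaced the first two conditions by uniqueness of the multiplier; see also Cibulka, Dontchev and Kruger [5]. Burke and Engle [4] treated piecewise linear-quadratic $h$ and raised the problem of going beyond that class. Sarabi [13] carried Bonnans' theorem over to the same class. Mohammadi, Mordukhovich and Sarabi [10] obtained superlinear convergence for parabolically regular constraint sets, assuming in addition that the multiplier mapping is calm. These results restrict the structure of $h$ and work with hypotheses under which the multiplier is stable at a Lipschitz rate.

The usual way to measure how restrictive such hypotheses are is to perturb the problem, as in Spingarn and Rockafellar [15]. Drusvyatskiy, Ioffe and Lewis [8] showed that for semialgebraic data the optimality system is strongly regular outside a lower-dimensional set of perturbations. They also observed that for general convex functions strong regularity can fail for every perturbation, although Mignot's theorem still gives differentiability almost everywhere.

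Here no structure is imposed on $h$. Section 3 shows that second order sufficiency and a dual growth condition of order $1+1/\alpha$ give convergence with order $1+\alpha$. Womersley's conditions on the solution are a special case with $\alpha=1$. The main result concerns the family

$$F_u(x)=f(x)+h(c(x)+u),\qquad u\in\mathbb R^m,\tag{1.3}$$

in which $f$ is not perturbed. For $1<p\le2$, let $N(p)$ be the set of $u$ for which the method fails to have R-order $p$ at some solution satisfying second order sufficiency. Theorems 4.1 and 5.1 show that the largest possible Hausdorff dimension of $N(p)$ is exactly

$$D(m,p)=\begin{cases}m-2+p,&m\ge2,\\ p(p-1)/2,&m=1.\end{cases}\tag{1.4}$$

Section 6 is quantitative. It assumes that $h$ is Lipschitz and that the Lagrangian is uniformly strongly convex and smooth. For a random shift it bounds the number of subproblems (1.2) needed to minimize $F_u$, with dependence $\log\log(1/\varepsilon)$ on the accuracy. For polyhedral $h$ the bound involves neither the number of pieces nor the angles between them. This is a smoothed analysis in the sense of Spielman and Teng [14]. Cortild and Cartis [6] give results in that spirit for smooth minimization.

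Several tools are borrowed. Comparing upper and lower estimates of an optimal value is a standard technique of perturbation analysis [2]. The dimension bound for convex functions in Lemma 4.1 is found in Buczolich and Seuret [3]. Lemma 6.1 is the contact set argument behind Jensen's lemma [7, Appendix]. Both lemmas are proved here in the form required.

## 2. Preliminaries

All vector norms are Euclidean. A pair $(x^*,\lambda^*)$ is *stationary* if

$$g^*+A^*\lambda^*=0,\qquad\lambda^*\in\partial h(c^*),$$

where a star denotes evaluation at the pair. Associate with it the convex function $\varphi$ and its conjugate $\chi$:

$$\varphi(z)=h(c^*+z)-h(c^*)-\lambda^{*T}z,\qquad\chi(\mu)=\sup_z\{\mu^Tz-\varphi(z)\}.$$

Both are nonnegative and vanish at the origin. The second subderivative of $h$ [12] is $d^2h(z)=\liminf_{t\downarrow0,\,z'\to z}2\varphi(tz')/t^2$. *Second order sufficiency* means that

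$$s^TW^*s+d^2h(A^{*T}s)>0\quad\text{for all }s\ne0.\tag{S}$$

The function

$$\omega(\mu)=\chi(\mu)+\|A^*\mu\|^2$$

vanishes exactly when $(x^*,\lambda^*+\mu)$ is stationary. For $0<\alpha\le1$, *dual growth of order* $1+1/\alpha$ means that for some $\gamma>0$

$$\omega(\mu)\ge\gamma\|\mu\|^{1+1/\alpha}\quad\text{for all small }\mu.\tag{$\mathrm D_\alpha$}$$

It holds whenever, for some $K>0$,

$$\omega(\mu)\ge\mu^Tw-K\|w\|^{1+\alpha}\quad\text{for all small }\mu\text{ and }w.\tag{2.1}$$

To see this, take $w$ in the direction of $\mu$ with $\|w\|^\alpha=\|\mu\|/(2K)$.

**Lemma 2.1.** *If* (S) *holds, there are $\sigma,\rho,r_0>0$ such that*

$$\tfrac12s^TW^*s+\varphi(A^{*T}s+w)\ge\sigma\|s\|^2-\rho\|w\|^2\quad\text{for }\|s\|\le r_0,\ w\in\mathbb R^m.\tag{2.2}$$

**Proof.** Otherwise there are $s_j,w_j$ with $\|s_j\|\le1/j$ and

$$\tfrac12s_j^TW^*s_j+\varphi(A^{*T}s_j+w_j)+j\|w_j\|^2<\|s_j\|^2/j.$$

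Since $\varphi\ge0$, we have $s_j\neq0$ and $w_j/\|s_j\|\to0$. Divide by $\|s_j\|^2$. Any limit point of $s_j/\|s_j\|$ then violates (S). □

The model (1.2) may be unbounded below, so a local minimizer has to be specified. Fix a small $\Delta>0$. Given $(x,\lambda)$, let $\delta$ be any minimizer of (1.2) on $\|\delta\|\le\Delta$ with $B=W(x,\lambda)$. The next pair is $(x+\delta,\lambda_+)$, where $\lambda_+$ is any *multiplier*, that is,

$$g(x)+B\delta+A(x)\lambda_+=0,\qquad\lambda_+\in\partial h\big(c(x)+A(x)^T\delta\big).\tag{2.3}$$

The bound $\Delta$ will turn out to be inactive.

The method has *R-order $p$* at $(x^*,\lambda^*)$ if the following holds for every sufficiently small $\Delta$. From all sufficiently close starting pairs the iteration is well defined, and every sequence it generates converges to $(x^*,\lambda^*)$ with

$$\|x^{(k)}-x^*\|=O(\theta^{p^k})\quad\text{for some }\theta\in(0,1).$$

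Thus R-order $p$ means order at least $p$. All definitions apply to $F_u$ on replacing $c$ by $c+u$. The set $N(p)$ consists of those $u$ for which $F_u$ has a stationary pair that satisfies (S) and at which the method does not have R-order $p$.

It is convenient to use the new error as the variable of the subproblem. Put

$$e=x-x^*,\quad s=e+\delta,\quad\mu_+=\lambda_+-\lambda^*,\quad A=A(x),$$

$$a=c(x)-c^*-A^Te,\qquad b=\nabla_x\mathcal L(x,\lambda^*)-Be.$$

For any symmetric $B$, the model (1.2) differs by a constant from

$$\psi(s)=b^Ts+\tfrac12s^TBs+\varphi(a+A^Ts).$$

Condition (2.3) becomes

$$b+Bs+A\mu_+=0,\qquad\mu_+\in\partial\varphi(a+A^Ts).\tag{2.4}$$

Fenchel's equality and $\varphi\ge0$ then give

$$\chi(\mu_+)\le\mu_+^T(a+A^Ts).\tag{2.5}$$

## 3. Basic estimates

Linearization perturbs $c$ by $O(\|e\|^2)$. A stability estimate with Hölder exponent $\alpha$ would therefore give only order $2\alpha$, which is of no use for $\alpha\le\frac12$. The next lemma shows that only the multiplier suffers this loss.

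**Lemma 3.1.** *Let a stationary pair satisfy* (S) *and* $(\mathrm D_\alpha)$*, and let $0<\Delta\le r_0/2$. There are $\varepsilon_0,K>0$ with the following property. Suppose that $0<\varepsilon\le\varepsilon_0$, $\|x-x^*\|\le\varepsilon$, $\|\lambda-\lambda^*\|\le\varepsilon^\alpha$ and $B=W(x,\lambda)$. Then $\Psi$ attains a finite minimum on $\|\delta\|\le\Delta$. Every minimizer is interior and has a multiplier, and all minimizers and multipliers satisfy*

$$\|x+\delta-x^*\|\le K\varepsilon^{1+\alpha},\qquad\|\lambda_+-\lambda^*\|\le K\varepsilon^{2\alpha}.\tag{3.1}$$

**Proof.** Taylor's theorem gives a constant $C$ such that

$$\|a\|\le C\varepsilon^2,\quad\|A-A^*\|\le C\varepsilon,\quad\|B-W^*\|\le C\varepsilon^\alpha,\quad\|b\|\le C\varepsilon^{1+\alpha}.$$

We first transfer dual growth from $A^*$ to $A$. The nonnegative convex function $\omega_A(\mu)=\chi(\mu)+\|A\mu\|^2$ satisfies

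$$\omega_A(\mu)\ge\tfrac12\omega(\mu)-C^2\varepsilon^2\|\mu\|^2.$$

Define $C_1$ by $\frac12\gamma C_1^{1/\alpha}=C^2+C+1$, and put $t=C_1\varepsilon^{2\alpha}$. For small $\varepsilon$ we have $t\le1$, and $(\mathrm D_\alpha)$ gives $\omega_A(\mu)\ge(C+1)\varepsilon^2t$ on the sphere $\|\mu\|=t$. By convexity and $\omega_A(0)=0$,

$$\omega_A(\mu)\ge(C+1)\varepsilon^2\|\mu\|\quad\text{whenever }\|\mu\|\ge t.\tag{3.2}$$

Now consider

$$v(w)=\min_s\{\varphi(w+A^Ts)+\tfrac14\|s\|^2\}.$$

The minimand is closed, convex, and coercive in $s$ uniformly in $w$. Hence $v$ is closed, proper and convex. Direct calculation shows that its conjugate is $\omega_A$. By (3.2),

$$v(w)=\sup_\mu\{\mu^Tw-\omega_A(\mu)\}\le t\|w\|\quad\text{for }\|w\|\le(C+1)\varepsilon^2.\tag{3.3}$$

Taking $w=a$ produces a point $\bar s$ with $\varphi(a+A^T\bar s)+\frac14\|\bar s\|^2=O(\varepsilon^{2+2\alpha})$. Consequently $\psi(\bar s)=O(\varepsilon^{2+2\alpha})$, and $\|\bar s-e\|<\Delta$ for small $\varepsilon$. Being lower semicontinuous, $\psi$ attains a finite minimum on the ball $\|s-e\|\le\Delta$.

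On this ball $\|s\|\le r_0$, so (2.2) yields

$$\begin{aligned}\psi(s)&\ge\sigma\|s\|^2-\rho\|a+(A-A^*)^Ts\|^2-\tfrac12C\varepsilon^\alpha\|s\|^2-\|b\|\|s\|\\&\ge\tfrac12\sigma\|s\|^2-O(\varepsilon^{2+2\alpha}).\end{aligned}\tag{3.4}$$

Comparison with $\psi(\bar s)$ shows that each minimizer has $s=O(\varepsilon^{1+\alpha})$. In particular it is interior.

By (3.3), $a$ is interior to $\operatorname{dom}v=\operatorname{dom}\varphi+\operatorname{range}A^T$. Thus $a+\operatorname{range}A^T$ meets the relative interior of $\operatorname{dom}\varphi$. Under this condition the subdifferential of $s\mapsto\varphi(a+A^Ts)$ is $A\,\partial\varphi(a+A^Ts)$ [11, Theorem 23.9], so a multiplier exists.

For any multiplier, (2.4) gives $A\mu_+=O(\varepsilon^{1+\alpha})$, and (2.5) then gives

$$\omega_A(\mu_+)\le C\varepsilon^2\|\mu_+\|+O(\varepsilon^{2+2\alpha}).$$

Either $\|\mu_+\|<t$, or (3.2) shows that $\varepsilon^2\|\mu_+\|=O(\varepsilon^{2+2\alpha})$. In both cases $\mu_+=O(\varepsilon^{2\alpha})$. □

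**Theorem 3.1.** *Let $(x^*,\lambda^*)$ be a stationary pair satisfying* (S) *and* $(\mathrm D_\alpha)$*, where $0<\alpha\le1$.*

(a) *The generalized Newton method has R-order $1+\alpha$ at this pair. More precisely, from any sufficiently close starting pair the quantities*

$$E_k=\max\{\|x^{(k)}-x^*\|,\ \|\lambda^{(k)}-\lambda^*\|^{1/\alpha}\}$$

*tend to zero and satisfy $E_{k+1}\le K_1E_k^{1+\alpha}$ for a constant $K_1$.*

(b) *If $m=1$, the method has R-order $p$, where $p\in(1,2]$ solves $p(p-1)=2\alpha$.*

**Proof.** Let $\varepsilon\downarrow E_k$ in Lemma 3.1. This gives

$$E_{k+1}\le\max\{KE_k^{1+\alpha},K^{1/\alpha}E_k^2\}\le K_1E_k^{1+\alpha}.$$

If $E_1<\min\{1,\varepsilon_0\}$ and $K_1E_1^\alpha\le\frac12$, induction proves (a).

Let $m=1$. If $A^*\ne0$, then $(\mathrm D_1)$ holds and (a) gives R-order 2. If $A^*=0$, then $W^*$ is positive definite by (S). Write $e_k=\|x^{(k)}-x^*\|$ and $\mu_k=\lambda^{(k)}-\lambda^*$; both tend to zero by (a). For large $k$, (2.4) gives

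$$e_{k+1}\le Ce_k(e_k+|\mu_k|+|\mu_{k+1}|)\le e_k.$$

Hence $a+A^Ts=O(e_k^2)$. Since $\omega=\chi$, (2.5) and $(\mathrm D_\alpha)$ imply $\mu_{k+1}=O(e_k^{2\alpha})$. If $\hat e_k$ is a sufficiently large fixed multiple of $e_k$, it follows that

$$\hat e_{k+1}\le\hat e_k\max\{\hat e_k,\hat e_{k-1}^{2\alpha}\}$$

for large $k$. Choose $\theta<1$ so that $\hat e_k\le\theta^{p^k}$ for two consecutive large indices. This bound propagates, because $p\le2$ and $p^k+2\alpha p^{k-1}=p^{k+1}$. □

**Remarks.** (i) If $h$ is piecewise linear-quadratic, then so is $\omega$ [12, Theorem 11.14], and $(\mathrm D_1)$ is equivalent to uniqueness of the multiplier. For polyhedral $h$, (S) says that $W^*$ is positive on the nonzero critical directions. The conditions on $x^*$ in [16, Theorem 5.1] therefore imply (S) and $(\mathrm D_1)$.

(ii) As in [16], a good initial multiplier need not be supplied. Given $x$ near $x^*$, minimize (1.2) once with $B=I$. Then $b=O(\|e\|)$. The proof of Lemma 3.1 applies with $\varepsilon=\|e\|^{1/(1+\alpha)}$ and with (3.4) replaced by $\psi(s)\ge\frac14\|s\|^2-\|b\|^2$. It gives $\|\mu_+\|^{1/\alpha}=O(\|e\|)$, so $(x,\lambda_+)$ is a suitable starting pair.

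## 4. The exceptional shifts

This section shows that dual growth follows from (S) for all but a small set of shifts. The problem need not be convex. Hausdorff measure of dimension $q$ is denoted by $\mathcal H^q$, and closed balls by $\mathbb B(u,t)$.

**Lemma 4.1.** *Let $P:\mathbb R^m\to\mathbb R$ be convex and let $0<\alpha\le1$. For all $u$ outside an $\mathcal H^{m-1+\alpha}$-null set,*

$$P(u+w)+P(u-w)-2P(u)=O(\|w\|^{1+\alpha})\quad\text{as }w\to0.\tag{4.1}$$

**Proof.** The distributional Laplacian of $P$ is a nonnegative Radon measure $\nu$. For any Radon measure, the set where $\limsup_{t\downarrow0}\nu(\mathbb B(u,t))/t^q=\infty$ is $\mathcal H^q$-null [9, Theorem 6.9]. It is therefore enough to prove (4.1) when $\nu(\mathbb B(u,t))=O(t^{m-1+\alpha})$.

Subtract a supporting affine function, so that $P\ge0=P(u)$. By Green's formula and mollification, the mean of $P$ on the sphere of radius $t$ about $u$ is a constant multiple of

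$$\int_0^t\tau^{1-m}\nu(\mathbb B(u,\tau))\,d\tau=O(t^{1+\alpha}).$$

The same bound follows for means over balls. If $\|w\|=t$, convexity bounds $P(u+w)$ by the mean over $\mathbb B(u+w,t)$. That is at most $2^m$ times the mean over $\mathbb B(u,2t)$. □

The optimal value of $F_u$ is in general not convex in $u$. The next lemma replaces it by countably many convex functions.

**Lemma 4.2.** *There is a countable family $\mathcal P$ of finite convex functions on $\mathbb R^m$, depending only on $f,c,h$, with the following property. If $F_u$ has a stationary pair satisfying* (S)*, then for some $P\in\mathcal P$ and $\theta>0$ the function $\omega$ of that pair satisfies*

$$P(u+w)+P(u-w)-2P(u)\ge\theta\big(\mu^Tw-\omega(\mu)\big)\quad\text{for }\|\mu\|\le1,\ w\in\mathbb R^m.\tag{4.2}$$

**Proof.** Let $X\subset\mathbb R^n$ be a closed ball with rational centre and radius, and let $i,j$ be positive integers. Define

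$$V_{X,j}(y)=\inf_{x\in X}F_y(x)+j\|y\|^2.$$

Let $P_{X,i,j}$ be the supremum of those affine minorants of $V_{X,j}$ whose gradients have norm at most $i$. Let $\mathcal P$ consist of the functions $P_{X,i,j}$ that are finite everywhere.

Fix $u$ and a stationary pair of $F_u$ satisfying (S). Put

$$\begin{aligned}R(s,w)&=F_{u+w}(x^*+s)-F_u(x^*)-\lambda^{*T}w\\&=\mathcal L(x^*+s,\lambda^*)-\mathcal L(x^*,\lambda^*)+\varphi\big(c(x^*+s)-c(x^*)+w\big).\end{aligned}$$

The difference of Lagrangians is $\frac12s^TW^*s+O(\|s\|^3)$, and the argument of $\varphi$ is $A^{*T}s+w+O(\|s\|^2)$. Hence there are $r_1,C>0$ such that, for $\|s\|\le r_1$, $\|\mu\|\le1$ and all $w$,

$$R(s,w)\ge\tfrac12\sigma\|s\|^2-2\rho\|w\|^2,\tag{4.3}$$

$$R(s,w)\ge\mu^Tw-\chi(\mu)+s^TA^*\mu-C\|s\|^2.\tag{4.4}$$

The first bound comes from (2.2), and the second from Fenchel's inequality.

Choose $\theta\in(0,1)$ with $\frac12(1-\theta)\sigma-\theta C\ge\frac14\theta$. Combine (4.3) and (4.4) with weights $1-\theta$ and $\theta$. Since $s^TA^*\mu+\frac14\|s\|^2\ge-\|A^*\mu\|^2$, this gives

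$$R(s,w)+2\rho\|w\|^2\ge\theta\big(\mu^Tw-\omega(\mu)\big).\tag{4.5}$$

Choose $X$ with $x^*\in X\subset\mathbb B(x^*,r_1)$, and choose $j\ge2\rho$. Put $\xi=\lambda^*+2ju$, and choose $i\ge\|\xi\|+1$. Write $V=V_{X,j}$ and $P=P_{X,i,j}$. By (4.3), $V(u)=F_u(x^*)+j\|u\|^2$. By (4.5),

$$V(u+w)\ge V(u)+\xi^Tw+\theta\big(\mu^Tw-\omega(\mu)\big).\tag{4.6}$$

Whenever $\omega(\mu)$ is finite, the right side is one of the minorants defining $P$. The case $\mu=0$ shows that $P(u)=V(u)$. The bound on the gradients then makes $P$ finite everywhere, and (4.6) holds with $P$ in place of $V$. Adding its instances for $(w,\mu)$ and $(-w,0)$ gives (4.2). □

**Theorem 4.1.** *Let $h$ be any closed proper convex function, and let $f$ and $c$ have locally Lipschitz second derivatives.*

(a) *For each $0<\alpha\le1$ and all $u$ outside an $\mathcal H^{m-1+\alpha}$-null set, every stationary pair of $F_u$ that satisfies* (S) *also satisfies* $(\mathrm D_\alpha)$.

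(b) *For each $1<p\le2$, the set $N(p)$ is $\mathcal H^{D(m,p)}$-null. In particular $\dim_HN(p)\le D(m,p)$.*

**Proof.** Remove the exceptional sets of Lemma 4.1 for all $P\in\mathcal P$. Their union is null. For any remaining $u$, (4.1) and (4.2) imply (2.1), which proves (a).

If $m\ge2$, take $\alpha=p-1$ and apply Theorem 3.1(a). If $m=1$, take $\alpha=p(p-1)/2$ and apply Theorem 3.1(b). □

**Remarks.** (i) Intersecting the sets $N(p)$ gives a set of dimension at most $m-1$. Outside it, (S) alone ensures local convergence with some R-order greater than one. At the other end, $\alpha=1$ gives Q-quadratic convergence of the pairs for almost every $u$.

(ii) Strong regularity need not hold for any shift. Take $n=m=1$, $f=0$, $c(x)=x^2/2$, and a finite convex $h$ with slopes at least 1 and a dense set of kinks. The stationary pairs are $(0,\lambda)$ with $\lambda\in\partial h(u)$, and all satisfy (S). The multiplier is nonunique for a dense set of shifts.

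## 5. Sharpness

Failure of dual growth does not by itself force slow convergence of $x^{(k)}$, so a lower bound has to follow the iterates. For $m\ge2$ the example below uses oscillations along a Cantor family of parabolas to pass the instability of the multiplier on to $x$. The symbol $\asymp$ means that the ratio of two quantities lies between positive constants.

**Theorem 5.1.** *For every $m\ge1$ there are a continuously differentiable convex function $h:\mathbb R^m\to\mathbb R$ and a quadratic map $c:\mathbb R\to\mathbb R^m$ such that, with $f=0$,*

$$\dim_HN(p)=D(m,p)\quad\text{for every }p\in(1,2].$$

**Proof.** By Theorem 4.1, only the lower bound is needed.

*Step 1: Cantor sets.* Let $0<d<\alpha<1$ and $r=2^{-1/d}$, so that $r<\frac12$ and $2r^\alpha<1$. Begin with a unit interval, of level 0. In each interval of level $j$, which has length $r^j$, mark off from the left an open *gap* of length $l_j=(1-2r)r^j$. Follow it by two closed intervals of length $r^{j+1}$, which have level $j+1$.

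The points that belong to an interval of every level form a self-similar set $\mathcal C$ satisfying the open set condition. Its dimension is $d$ [9, Chapter 4]. The gaps are disjoint from one another and from $\mathcal C$. For $t^*\in\mathcal C$ and each $j$,

$$[t^*-r^j,t^*]\text{ contains a gap of length }l_j.\tag{5.1}$$

Enumerate the rational pairs $(d,\alpha)$, and carry out the $i$th construction on $[2i,2i+1]$. Each gap inherits the exponent $\alpha$ of its construction. Let $H_0(t)=t$ for $t\le0$, and let $H_0'$ be locally absolutely continuous with

$$H_0''=l^{\alpha-1}\text{ on each gap of length }l,\qquad H_0''=0\text{ elsewhere}.$$

The integral of $H_0''$ over an interval of level $j$ is $\sum_{k\ge j}2^{k-j}l_k^\alpha\asymp r^{j\alpha}$. Thus $H_0$ is finite, convex and continuously differentiable, and $H_0'\ge1$.

An interval of length at most $r^j$ meets at most three intervals of level $j$. Off these, and near $\mathcal C$, we have $H_0''\le l_j^{\alpha-1}$. Together with (5.1), this shows that for $t^*\in\mathcal C$ and small $\tau>0$,

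$$H_0'(t^*+\tau)-H_0'(t^*)=O(\tau^\alpha),\qquad H_0'(t^*)-H_0'(t^*-\tau)\asymp\tau^\alpha.\tag{5.2}$$

*Step 2: the case $m=1$.* Take $h=H_0$, $c(x)=x^2/2$ and $u\in\mathcal C$. The pair $x^*=0$, $\lambda^*=H_0'(u)$ is stationary. It satisfies (S), since $W^*=\lambda^*\ge1$. By (5.2), $\varphi(z)=O(|z|^{1+\alpha})$, so (2.1) and $(\mathrm D_\alpha)$ hold. With subscripts for iteration numbers, (2.3) reads

$$\lambda_kx_{k+1}=(\lambda_k-\lambda_{k+1})x_k,\qquad\lambda_{k+1}=H_0'(u+x_kx_{k+1}-\tfrac12x_k^2).$$

Start with $\lambda_1=\lambda^*$ and a small $x_1\ne0$. By Theorem 3.1 the multipliers stay uniformly close to $\lambda^*$. Thus $|x_{k+1}|\le\epsilon|x_k|$ for all $k$, where $\epsilon\to0$ as $x_1\to0$. Now (5.2) gives $|\lambda_{k+1}-\lambda^*|\asymp|x_k|^{2\alpha}$. It follows that $x_2\neq0$ and

$$|x_{k+1}|\asymp|x_k||x_{k-1}|^{2\alpha}\qquad(k\ge2).$$

A small fixed multiple $\hat e_k$ of $|x_k|$ therefore satisfies $\hat e_{k+1}\ge\hat e_k\hat e_{k-1}^{2\alpha}$. By induction $\hat e_k\ge\theta^{q^k}$ for some $\theta>0$, where $q>1$ solves $q(q-1)=2\alpha$.

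Hence $\mathcal C\subset N(p)$ whenever $\alpha<p(p-1)/2$. Taking the supremum of the corresponding $d$ proves the theorem for $m=1$.

*Step 3: the function $h$ for $m=2$.* Let $\beta:\mathbb R\to[0,1]$ be smooth, have compact support in $(0,1)$, and equal 1 on $[\frac13,\frac23]$. Put

$$\Xi(\xi_1,\xi_2)=a_0\beta(\xi_2)\sin(\xi_1+6\pi\xi_2),$$

with $0<a_0\le\frac12$ so small that $\|\nabla\Xi\|\le\frac12$ and $\|\nabla^2\Xi\|\le\frac12$. For a gap $(t_0,t_0+l)$ with exponent $\alpha$, let $\zeta=l^{(1+\alpha)/2}$. Define

$$H(y_1,t)=H_0(t)+\sum_{\text{gaps}}\zeta^2\,\Xi\Big(\frac{y_1}{\zeta},\frac{t-t_0}{l}\Big),\qquad h(y)=H(y_1,y_2+\tfrac12y_1^2).$$

The summands have disjoint supports, and their partial derivatives are bounded by $\zeta/2$ and $l^\alpha/2$. So the series and its gradient converge locally uniformly, and $H$ is continuously differentiable. Denote its partial derivatives by $H_y$ and $H_t$. Then $H_t\ge\frac12$.

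We claim that $Q(y_1,t)=H(y_1,t)+\frac14y_1^2-\frac12t$ is convex. First retain only finitely many gaps, both in $H_0$ and in the sum. On the strip over a retained gap, the Hessian of $Q$ in the variables $\xi_1=y_1/\zeta$, $\xi_2=(t-t_0)/l$ is

$$\zeta^2\big(\operatorname{diag}(\tfrac12,1)+\nabla^2\Xi\big)\succeq0.$$

On the remaining strips $Q$ is $\frac14y_1^2$ plus an affine function. Being continuously differentiable, this truncation of $Q$ is convex along every line. The claim follows on passing to the limit.

Since $Q$ is nondecreasing in $t$, the function $h(y)=Q(y_1,y_2+\frac12y_1^2)+\frac12y_2$ is convex.

*Step 4: the Newton map.* Take $c(x)=(x,\frac12x^2)$, and let $u$ be such that

$$t^*=u_2+\tfrac14u_1^2\in\mathcal C.\tag{5.3}$$

Put $x^*=-u_1/2$, $y_1^*=u_1/2$, $\nu^*=H_0'(t^*)$ and $\lambda^*=\nu^*(y_1^*,1)$. This pair is stationary for $F_u$, and (S) holds because $W^*=\nu^*\ge1$.

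The summand belonging to a gap of length $l$ vanishes unless $|t-t^*|$ exceeds a fixed multiple of $l$. With (5.2), this gives

$$H_y(y_1,t)=O(|t-t^*|^{(1+\alpha)/2}),\qquad H_t(y_1,t)-\nu^*=O(|t-t^*|^\alpha).$$

Hence $\varphi(z)=O(\|z\|^{1+\alpha})$, and $(\mathrm D_\alpha)$ holds.

Near this pair the subproblem is strongly convex and continuously differentiable. Its minimizer and multiplier are therefore unique and continuous in $(x,\lambda)$. Let $\nu$ and $\nu_+$ be the second components of $\lambda$ and $\lambda_+$, so that $B=\nu$. At the linearized point $y=c(x)+u+A^T\delta$ we have $y_1=y_1^*+s$ and

$$t:=y_2+\tfrac12y_1^2=t^*+s^2-\tfrac12(s-e)^2.\tag{5.4}$$

Also $\lambda_+=(H_y+y_1H_t,H_t)$ and $y_1+x=s+e$. Thus (2.3) becomes

$$(\nu+\nu_+)s=(\nu-\nu_+)e-H_y(y_1^*+s,t).\tag{5.5}$$

*Step 5: slow sequences.* Choose $\alpha'$ with $\alpha<\alpha'<2\alpha/(1+\alpha)$, which is possible since $\alpha<1$. Put

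$$J_j=[(l_j/3)^{1/2},\,2r^{j/2}],\qquad\zeta_j=l_j^{(1+\alpha)/2}.$$

Call $(x,\lambda)$ *admissible at level $j$* if $e\in J_j$ and $\|\lambda-\lambda^*\|\le e^{\alpha'}$. For such pairs $\zeta_j\asymp e^{1+\alpha}$. When $j$ is large, Lemma 3.1 with $\varepsilon=e$ gives $s=O(e^{1+\alpha})$ and $\mu_+=O(e^{2\alpha})$. Equations (5.4) and (5.5) then give, uniformly as $j\to\infty$,

$$t^*-t=(\tfrac12+o(1))e^2,\qquad2\nu^*s=-H_y(y_1^*+s,t)+o(\zeta_j).\tag{5.6}$$

Consider a continuous family of pairs admissible at level $j$, parametrized by a compact interval $I$, with $e(I)=J_j$. By (5.6), $t^*-t$ takes a value below $l_j/3$ and a value above $r^j$. Hence $t$ takes every value in the middle third of the gap $(t_0,t_0+l_j)$ supplied by (5.1).

On that middle third $\beta=1$, and the phase $y_1^*/\zeta_j+6\pi(t-t_0)/l_j$ runs through a full period. So for each choice of sign the family has a member with

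$$H_y(y_1^*+s,t)=\pm a_0\zeta_j\cos(s/\zeta_j).$$

For these two members (5.6) gives $|s|\le\zeta_j$, and the cosine exceeds $\frac12$. Using (5.6) again, one of them has $s<0$ and the other has $s\ge a_1\zeta_j$, where $a_1=a_0/(5\nu^*)$. Consequently $s(I)\supset[0,a_1\zeta_j]$.

Let $j'$ be the least integer with $2r^{j'/2}\le a_1\zeta_j$. For large $j$ we have $j'>j$. Since $s$ is continuous and $s(I)\supset J_{j'}$, there is a compact subinterval $I'\subset I$ with $s(I')=J_{j'}$. On $I'$,

$$s\asymp e^{1+\alpha},\qquad\|\mu_+\|=O(s^{2\alpha/(1+\alpha)})\le s^{\alpha'}.$$

The new pairs thus form a family of the same kind at level $j'$.

Start with the family $\lambda=\lambda^*$, $e\in J_j$, where $j$ is as large as desired, and repeat the argument. The nested compact parameter intervals have a common point. The Newton sequence from that point has positive errors satisfying

$$x^{(k+1)}-x^*\asymp(x^{(k)}-x^*)^{1+\alpha}\quad\text{for all }k.\tag{5.7}$$

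These errors are at least $\theta^{(1+\alpha)^k}$ for some $\theta>0$. Hence $u\in N(p)$ whenever $1+\alpha<p$.

The set (5.3) is diffeomorphic to $\mathbb R\times\mathcal C$, so its dimension is at least $1+d$ [9, Chapter 8]. Taking the supremum over rational $d<\alpha<p-1$ gives $\dim_HN(p)\ge p$.

For $m>2$, append zero components to $c$ and let $h$ ignore the extra coordinates. The set (5.3) is then multiplied by $\mathbb R^{m-2}$. □

**Remarks.** (i) Step 2 and (5.7) work for any $\alpha\in(0,1)$. Thus the order in Theorem 3.1(a) is exact for $m\ge2$, and the order in Theorem 3.1(b) is exact for $m=1$.

(ii) In these examples $N(2)$ is Lebesgue null but has full dimension $m$. The lower-dimensional exceptional sets of the semialgebraic theory [8] therefore have no counterpart for quadratic convergence with general convex $h$.

## 6. Convex problems

The neighbourhood in Theorem 3.1 depends on the fine structure of $h$. This section removes that dependence for convex problems with a random shift. Let $h^\#$ be the conjugate of $h$, and let $\Lambda=\operatorname{dom}h^\#$. This set contains all subgradients of $h$.

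**Assumptions A.** The function $h$ is convex and $L$-Lipschitz on $\mathbb R^m$. There are constants $0<\sigma\le M$ such that, for all $x,x'\in\mathbb R^n$ and $\lambda\in\Lambda$,

(i) $\sigma I\preceq W(x,\lambda)\preceq MI$;

(ii) $\|A(x)-A(x')\|\le M\|x-x'\|$ and $\|W(x,\lambda)-W(x',\lambda)\|\le M\|x-x'\|$.

Put $\kappa=M/\sigma$. The representation

$$F_u(x)=\sup_{\lambda\in\Lambda}\{\mathcal L(x,\lambda)+\lambda^Tu-h^\#(\lambda)\}\tag{6.1}$$

shows that $F_u(x)$ is jointly convex, and $\sigma$-strongly convex in $x$. It has a unique minimizer $x^*$, which has a multiplier $\lambda^*$ because $h$ is finite. The function $P(u)=\min_xF_u(x)$ is convex and $L$-Lipschitz.

**Lemma 6.1.** *Let $P$ be convex and $L$-Lipschitz on $\mathbb R^m$, let $K>0$, and let $u$ be uniformly distributed in a ball of radius $\tau$. With probability at least $1-mL/(2K\tau)$, $P$ is differentiable at $u$ and*

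$$P(u+w)\le P(u)+\nabla P(u)^Tw+K\|w\|^2\quad\text{for all }w.\tag{6.2}$$

**Proof.** Let $T$ be the set of $u$ at which (6.2) holds with some vector $\xi$ in place of $\nabla P(u)$. Convexity forces $\xi=\nabla P(u)$. Thus $\|\xi\|\le L$, and $T$ is closed.

Define $\Phi(u)=u-\xi/(2K)$ on $T$. This map is onto $\mathbb R^m$, since a maximizer of $P-K\|\cdot-y\|^2$ belongs to $T$ and is mapped to $y$.

For $u,u'\in T$ with gradients $\xi,\xi'$, and for any $w$,

$$P(u)+\xi^T(u'+w-u)\le P(u')+\xi'^Tw+K\|w\|^2.$$

Take $w=(\xi-\xi')/(2K)$, and add the corresponding inequality with the two points exchanged. The result is

$$(\xi'-\xi)^T(u'-u)\ge\|\xi'-\xi\|^2/(2K).$$

Hence $\Phi$ is nonexpansive and does not increase volume.

We may assume $L/(2K)<\tau$. The image under $\Phi$ of the part of $T$ in the given ball contains the concentric ball of radius $\tau-L/(2K)$. The probability of $T$ is therefore at least $(1-L/(2K\tau))^m\ge1-mL/(2K\tau)$. □

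The subproblems below are strongly convex and are minimized over all of $\mathbb R^n$.

**Theorem 6.1.** *Let Assumptions A hold, let $0<\eta<1$, and let $u$ be uniformly distributed in a ball of radius $\tau$. Put*

$$\Gamma=\max\Big\{1,\Big(\frac{mLM}{2\eta\tau}\Big)^{1/2}\Big\}.$$

*With probability at least $1-\eta$, the multiplier of $F_u$ is unique and both of the following statements hold.*

(a) *Let $E(x,\lambda)=\max\{\|x-x^*\|,\|\lambda-\lambda^*\|/\Gamma\}$. If $\lambda\in\Lambda$ and $E(x,\lambda)\le1/(40\kappa\Gamma)$, then the Newton step satisfies*

$$E(x+\delta,\lambda_+)\le20\kappa\Gamma\,E(x,\lambda)^2.$$

(b) *For any $x^{(1)}$, put $R_0=(\|g(x^{(1)})\|+L\|A(x^{(1)})\|)/\sigma$. Take*

$$k_0=1+\lceil\kappa\log(1+240\kappa^2\Gamma R_0)\rceil$$

*steps with $B=MI$, followed by $j$ Newton steps starting from the last point and multiplier. The resulting point is within $2^{-2^j}$ of the minimizer of $F_u$.*

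**Proof.** By Lemma 6.1, (6.2) holds for the optimal value $P$, with $K=\Gamma^2/M$, with probability at least $1-\eta$. Fix such a $u$ and any multiplier $\lambda^*$.

If $\lambda^*+\mu\in\Lambda$, then $\mathcal L(\cdot,\lambda^*+\mu)$ is $\sigma$-strongly convex, with gradient $A^*\mu$ at $x^*$. Using this term of (6.1) and minimizing over $x$ gives

$$P(u+w)\ge P(u)+(\lambda^*+\mu)^Tw-\chi(\mu)-\|A^*\mu\|^2/(2\sigma).$$

For other $\mu$ we have $\chi(\mu)=\infty$, and the inequality is trivial. The case $\mu=0$ shows that $\lambda^*=\nabla P(u)$, so the multiplier is unique. Comparison with (6.2) at $w=\mu/(2K)$ yields

$$\chi(\mu)+\frac{\|A^*\mu\|^2}{2\sigma}\ge\frac{M\|\mu\|^2}{4\Gamma^2}\quad\text{for all }\mu.\tag{6.3}$$

Consider a step with any symmetric $B$ satisfying $\sigma I\preceq B\preceq MI$, from a point with $\|e\|\le1/(40\kappa\Gamma)$. In the notation of Section 2, put

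$$\nu=\|\mu_+\|/\Gamma,\quad\beta=\|b\|/\sigma,\quad q=\kappa\Gamma\|e\|^2,\quad Z=s^TBs+\chi(\mu_+).$$

By (2.4) and (2.5), $Z\le\|\mu_+\|\|a\|+\|b\|\|s\|$. Here $\|a\|\le\frac12M\|e\|^2$ and $\|b\|\|s\|\le\frac12\sigma\beta^2+\frac12Z$. Therefore

$$\sigma\|s\|^2\le Z\le\sigma(q\nu+\beta^2).\tag{6.4}$$

Next, $A^*\mu_+=-b-Bs+(A^*-A)\mu_+$ and $\|Bs\|^2\le Ms^TBs$. Substitution in (6.3) gives

$$\tfrac14M\nu^2\le\tfrac32\kappa Z+\tfrac32\sigma\beta^2+\tfrac32\kappa\Gamma^2\|e\|^2M\nu^2.$$

The last term is at most $M\nu^2/8$. With (6.4) we obtain $\nu^2\le12q\nu+24\beta^2$, and so $\nu\le12q+5\beta$. A second use of (6.4) gives the same bound for $\|s\|$. Thus

$$E(x+\delta,\lambda_+)\le12\kappa\Gamma\|e\|^2+5\|b\|/\sigma.\tag{6.5}$$

For $B=W(x,\lambda)$, assumption (ii) gives

$$\|b\|\le\tfrac12M\|e\|^2+M\|\lambda-\lambda^*\|\|e\|\le\tfrac32M\Gamma E(x,\lambda)^2.$$

Together with (6.5), this proves (a).

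For $B=MI$, assumption (i) and (6.1) show that for every $\delta$

$$F_u(x+\delta)\le\Psi(\delta)\le F_u(x+\delta)+\tfrac12(M-\sigma)\|\delta\|^2.$$

Compare the minimizing step with the step $-e$. Strong convexity of $F_u$ and of $\Psi$ gives

$$F_u(x^*)+\tfrac12(\sigma+M)\|s\|^2\le\Psi(-e)\le F_u(x^*)+\tfrac12(M-\sigma)\|e\|^2.$$

Hence $\|s\|\le\exp(-1/\kappa)\|e\|$ from any point $x$.

The function $F_u$ has a subgradient of norm at most $\sigma R_0$ at $x^{(1)}$, so $\|x^{(1)}-x^*\|\le R_0$. After $k_0-1$ steps we therefore have $\|e\|\le1/(240\kappa^2\Gamma)$. In the next step $\|b\|\le M\|e\|$ by (i), and (6.5) gives

$$E(x+\delta,\lambda_+)\le6\kappa\|e\|\le1/(40\kappa\Gamma).$$

All multipliers of the subproblems belong to $\Lambda$. Repeated use of (a) now gives $20\kappa\Gamma E\le2^{-2^j}$ after $j$ Newton steps. □

**Remark.** The conclusion cannot hold for every shift. The example in Step 2 of Theorem 5.1, built from a single Cantor set, satisfies Assumptions A. For $u$ in that set the method does not even have R-order 2.
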